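# Node-Based Consensus Graph Learning: A Sharp Low-Degree Threshold and the Limits of Edge-Wise Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiview graph learning methods relate their views either edge by edge or node by node. We ask how much the node-based description is worth for learning a consensus graph. In our model, each of $K$ views keeps an unknown $n$-node graph on a hidden random set of about $m=n^{1-a}$ nodes, with $0<a<1$ fixed. The connections of all other nodes are redrawn by fair coins. Order $(n/m)^2\log n$ views are necessary and sufficient for exact recovery, whereas edge-wise rules need order $(n/m)^4\log n$. We give a nearly linear-time algorithm that recovers any consensus graph and all perturbed nodes. It uses the optimal order of views when $m\ge n^{3/4}$, and $(1+\varepsilon)n^5/(3e\,m^6)$ views when $n^{1/2}<m<n^{3/4}$. In the latter range, the constant $1/(3e)$ is matched by a lower bound for polynomials of degree $o(\log^2 n)$. Below it, they improve the vanishing squared correlation of the edge-wise sum by a factor of at most $e^{2/3}$. When $m<n^{1/2}$, the planted clique conjecture implies that no polynomial-size circuit has essentially smaller edge error than voting. All lower bounds are for a uniformly random consensus graph. The results extend to independent edge noise.

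## 1 Introduction

Many data sets consist of several related graphs, or views, on one set of nodes. Joint learning methods use the similarity of the views to estimate their structure. Most of them measure similarity one edge at a time (Danaher et al., 2014; Karaaslanli & Aviyente, 2024). Node-based methods instead attribute the differences to perturbed nodes, whose connections change together (Mohan et al., 2014).

The paper *Node-Based Multiple Graph Learning with Theoretical Guarantees*, cited below as PN-TVL, brings the perturbed node model to graph learning from smooth signals. In its experiments, the rows of randomly chosen nodes are replaced by Bernoulli variables. As the number of such nodes grows, an edge-based consensus method deteriorates faster than the node-based method. PN-TVL treats two views, and its error bound does not tend to zero. It leaves a consensus formulation for many views as future work.

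This raises a basic question. How many views are needed as more nodes are perturbed, and how many of them can an efficient node-based method save? The problem is circular, since the consensus graph is needed to find the perturbed nodes, and the perturbed nodes are needed to know which entries to trust.

In this paper, we locate the point at which this circle can be broken. We study heavily perturbed views, where the two approaches differ by powers of $n$. The main contributions, stated for noiseless views with about $m=n^{1-a}$ unperturbed nodes each, are:

- Showing that node structure reduces the number of views needed by a factor of order $(n/m)^2$ when computation is unrestricted.
- Giving an algorithm with running time $Kn^2\operatorname{polylog} n$ that obtains this whole gain for $m\ge n^{3/4}$. For $n^{1/2}<m<n^{3/4}$, it succeeds from $(1+\varepsilon)n^5/(3e\,m^6)$ views.
- Determining the asymptotically optimal correlation of low-degree polynomials below that threshold. There, node structure is worth a factor of less than two.
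- Proving, under the planted clique conjecture, that voting is essentially optimal among all efficient estimators for $m<n^{1/2}$.

## 2 Background

### 2.1 Related Work

Node-based penalties were introduced for Gaussian graphical models by Mohan et al. (2014). Banerjee et al. (2025) study identifiability and estimation error for Laplacians with common hubs. Yan & Levin (2025) obtain minimax results for node-sparse differences around a shared low-rank matrix. Le et al. (2018) improve on voting across noisy networks by assuming block structure. Here the shared graph is arbitrary, and only the perturbations are structured.

The closest algorithms come from crowdsourcing and planted subgraphs. A single row of our model is a crowdsourcing problem with views as workers. For that problem, the iteration of Karger et al. (2014) has its transition at $\lambda=1$, with $\lambda$ defined in (4.2). Coupling the rows lowers this to $1/(3e)$, and we obtain exact recovery at that point. The analogous constant for one planted subgraph on a known background is $1/e$ (Deshpande & Montanari, 2015; Hajek et al., 2018). We evaluate subgraph polynomials by color coding (Alon et al., 1995), as do Hopkins & Steurer (2017).

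Our low-degree bound uses the cumulant idea of Schramm & Wein (2022) and the dual certificate method of Sohn & Wein (2025). The new work is the sharp enumeration when the background graph is also unknown and couples the views. Low-degree bounds are evidence of hardness, and do not imply it in general (Mao, 2026). Our reduction from planted clique adapts the vertex-resampling and anticoncentration argument of Nagda & Raghavendra (2025), who study optimal tests for a single instance. We prove the version we need as Lemma B.3.

### 2.2 Notations

A graph on $[n]$ is a vector of signs $G_{ij}$ indexed by unordered pairs, with $+1$ for an edge. For a matrix $T$ with zero diagonal, $T_i$ is its $i$th row and $\|T_i\|$ is the Euclidean norm. Logarithms are natural, and "whp" means with probability tending to one as $n\to\infty$. The positive constants $c,C$ may change between occurrences.

A *site* $(k,i)$ is node $i$ in view $k$. An *entry* $(k,ij)$ is pair $ij$ in view $k$, and its sites are $(k,i)$ and $(k,j)$. For a set $\beta$ of entries, $V(\beta)$ is its set of sites and $v(\beta)=|V(\beta)|$. The set of pairs occurring an odd number of times in $\beta$ is $\partial\beta$. A set used as an exponent denotes a product, as in $Y^\beta=\prod_{(k,ij)\in\beta}Y_{k,ij}$.

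## 3 From Smooth Signals to Views

Suppose each of $K$ unweighted graphs is observed through $d$ signals $h(\mathbf L)\boldsymbol x_0$. Here $\mathbf L$ is its Laplacian and $\boldsymbol x_0$ is standard Gaussian. Assume that $h$ is known, $|h|\le1$, and

$$|h(s)^2-h(t)^2|\ge n^{-C}|s-t|\qquad\text{on }[0,n].\tag{3.1}$$

Examples are the Tikhonov filter with a fixed parameter and $h(\mathbf L)=\mathbf I-\mathbf L/(2n)$.

The inverse of $h^2$ extends to an $n^C$-Lipschitz function $\phi$ on $\mathbb R$. It has the same Lipschitz constant on symmetric matrices in the Frobenius norm. The sample covariance therefore satisfies $\mathbb E\|\phi(\widehat\Sigma)-\mathbf L\|_F^2\le 2n^{2C+2}/d$. If $d\ge Kn^{2C+3}$, rounding recovers all the views whp.

We therefore take the views as the data. What remains is to separate the shared structure from the perturbations, a difficulty that additional signals cannot remove.

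## 4 Problem Formulation: Perturbed Node Model for Consensus Learning

Let $G$ be the consensus graph. Draw independent variables $u_{ki}\sim\mathrm{Bernoulli}(\rho)$, $\xi_{k,ij}\sim\mathrm{Bernoulli}(\theta)$ and uniform signs $Z_{k,ij}$. The views are

$$Y_{k,ij}=\begin{cases}G_{ij},&u_{ki}u_{kj}\xi_{k,ij}=1,\\ Z_{k,ij},&\text{otherwise,}\end{cases}\qquad k=1,\dots,K.\tag{4.1}$$

Node $i$ is perturbed in view $k$ when $u_{ki}=0$. The case $\theta=1$ is pure node perturbation, with $m=\rho n$, and $\theta<1$ adds edge noise. The parameters $\rho,\theta$ are known. Put

$$x=K\theta^2\rho^4,\qquad y=n\theta^2\rho^2,\qquad \lambda=xy=nK\theta^4\rho^6.\tag{4.2}$$

Here $x$ is the signal-to-noise ratio of the vote $\sum_kY_{k,ij}$. Likewise, $y$ is the signal-to-noise ratio for testing one node in one view when $G$ is known.

**Trees.** A *tree rooted at $ij$* starts from one entry $(k,ij)$ and grows in steps. A step chooses an existing site $(k,s)$, a new node $t$ and a new view $k'$, and adds the entries

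$$(k,st)\quad\text{and}\quad(k',st).\tag{4.3}$$

The product of these entries checks node $s$ in view $k$ against another view. The step creates three sites, $(k,t)$, $(k',s)$ and $(k',t)$, which can be checked in turn. This gives the generating function

$$\tau(z)=\exp\big(z\,\tau(z)^3\big).\tag{4.4}$$

Its radius of convergence is $1/(3e)$, where it equals $e^{1/3}$.

A tree with $\ell$ steps has $\ell+2$ nodes and $\ell+1$ views. Color the nodes and views uniformly at random, with $\ell+2$ and $\ell+1$ colors respectively. A tree is *colorful* if it repeats no node color and no view color. This has probability $\pi\ge e^{-2\ell-3}$. Take $\lceil1/\pi\rceil$ independent colorings, and let $\omega(\beta)$ be the fraction in which $\beta$ is colorful, divided by $\pi$. Define

$$T_{ij}=\sum_{\beta}\omega(\beta)Y^\beta,\tag{4.5}$$

where the sum is over trees with $\ell$ steps rooted at $ij$. Appendix A gives the update steps that compute $T$.

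For any matrix $S$ with zero diagonal, define node scores and a threshold by

$$z_{ki}(S)=\frac{\sum_{j\ne i}S_{ij}Y_{k,ij}}{\|S_i\|},\qquad \zeta=2\sqrt{\log(nK)},$$

with the convention $0/0=0$.

---

**Algorithm 1** Node-based consensus learning

**Input:** the views, an integer $\ell$, and disjoint batches of views: $\mathcal B_1$ of size $K_1$, and $\mathcal B_2,\mathcal B_3,\mathcal B_4$ of size $K'$.

**Output:** $\widehat G$ and $\widehat u$.

1. Compute $T$ by (4.5) from $\mathcal B_1$.
2. Set $J=\{j:\max_{k\in\mathcal B_2}z_{kj}(T)>3\zeta\}$.
3. Set $T'_{ij}=\sum_{k\in\mathcal B_3}Y_{k,ij}\mathbf 1\{z_{kj}(T)>\zeta\}$ for $j\in J\setminus\{i\}$, and $T'_{ij}=0$ otherwise.
4. Let $\widehat G_{ij}$ be the majority of $Y_{k,ij}$ over those $k\in\mathcal B_4$ with $z_{ki}(T')>\zeta$ and $z_{kj}(T')>\zeta$.
5. Set $\widehat u_{ki}=\mathbf 1\{z_{ki}(\widehat G)>\zeta\}$ for every site.

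---

## 5 Theoretical Analysis

We make the following assumptions throughout.

(A1) $\rho=n^{-a}$ and $\theta^2=\theta_0^2n^{-b}$, for fixed $a>0$, $b\ge0$ and $\theta_0\in(0,1]$ with $a+b<1$.

(A2) $K$ is bounded by a polynomial in $n$.

(A3) In recovery guarantees, $G$ is arbitrary, and the guarantees are uniform in $G$. In lower bounds and in (5.1), $G$ is uniformly random.

Define

$$K_{\rm stat}=\frac{\log n}{\theta^2\rho^2},\qquad K_{\rm edge}=\frac{\log n}{\theta^2\rho^4},\qquad K_*=\frac1{3e\,n\theta^4\rho^6}.$$

An estimator is *edge-wise* if each $\widehat G_{ij}$ is a function of $(Y_{k,ij})_{k\le K}$ alone. This includes minimizing, pair by pair, any objective that separates over pairs.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following hold.*

1. *If $K\ge CK_{\rm stat}$, some estimator recovers $G$ exactly whp. If $K\le K_{\rm stat}/3$, every estimator fails whp.*
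2. *If $K\ge5K_{\rm edge}$, majority voting recovers $G$ exactly whp. If $K\le K_{\rm edge}/3$, every edge-wise estimator fails whp.*

The estimator in the first part uses exhaustive search. The next result gives the gain that can be obtained efficiently.

**Theorem 5.2.** *Fix $\varepsilon>0$, and suppose that either*

- *(I) $4a+b\le1$ and $K\ge100K_{\rm stat}$, or*
- *(II) $2a+b<1<4a+b$ and $K\ge(1+\varepsilon)K_*$.*

*Then Algorithm 1, with the parameters in Appendix B.3, returns $\widehat G=G$ and $\widehat u=u$ whp, in time $Kn^2(\log n)^{O_\varepsilon(1)}$.*

For the converse, consider polynomials $f$ in the entries of all the views, and set

$$\mathrm{Corr}_D=\sup_{\deg f\le D}\frac{\mathbb E[f(Y)G_{12}]}{\sqrt{\mathbb E f(Y)^2}}.\tag{5.1}$$

The least mean squared error of such a polynomial is $1-\mathrm{Corr}_D^2$.

**Theorem 5.3.** *Suppose that $4a+b>1$, that $x\le n^{-c}$ for some $c>0$, and that $\limsup\lambda<1/(3e)$. There is $\delta>0$ such that, whenever $D\to\infty$, $D\le n^\delta$ and $\theta^2D=o(\log^2n)$,*

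$$\mathrm{Corr}_D^2=(1+o(1))\,x\,\tau(\lambda)^2\le(e^{2/3}+o(1))\,x=o(1).\tag{5.2}$$

In the exponent range of (II), the hypotheses hold for every $K\le(1-\varepsilon)K_*$. Any degree $o(\log^2n)$ is covered, and degree $n^\delta$ is covered for some $\delta>0$ when $b>0$. The plain vote already has squared correlation $(1+o(1))x$. Just below $K_*$, node structure therefore gains a factor of at most $e^{2/3}\approx1.95$ for these polynomials. Just above $K_*$, it gives exact recovery, although voting is still asymptotically no better than guessing.

If $2a+b\ge1$ and $x\le n^{-c}$, then $\lambda\to0$, and (5.2) shows that even the constant gain disappears. For $a>1/2$, we obtain a corresponding statement for all efficient estimators under a standard hypothesis.

(PC) *Planted clique conjecture.* For every $c>0$ and every sequence $m_n\le n^{1/2-c}$, no polynomial-size circuit family distinguishes $\mathcal G(n,1/2)$ from $\mathcal G(n,1/2)$ with a uniformly planted $m_n$-clique, except with advantage $o(1)$.

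Let $p(K,t)$ be the probability that the majority of $K$ independent signs of mean $t$ is $-1$, with ties broken at random. Voting errs on each pair with probability $p(K,\theta\rho^2)$.

**Theorem 5.4.** *Assume (PC) and $a>1/2$, and put $c=(a-1/2)/2$. For every estimator computed by polynomial-size randomized circuits, every $C>0$, all large $n$ and every pair $ij$,*

$$\mathbb P(\widehat G_{ij}\ne G_{ij})\ge p\big(K,(1+n^{-c})\theta\rho^2\big)-n^{-C}.$$

In particular, efficient exact recovery then requires $x\to\infty$. By Theorem 5.1, $x$ of order $\rho^2\log n$ is statistically enough. The table summarizes the case $\theta=1$.

| Unperturbed nodes | Views sufficient in nearly linear time | Converse |
|---|---|---|
| $m\ge n^{3/4}$ | $O((n/m)^2\log n)$ | all estimators, up to a constant |
| $n^{1/2}<m<n^{3/4}$ | $(1+\varepsilon)\,n^5/(3e\,m^6)$ | degree $o(\log^2n)$, with the same constant |
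| $m<n^{1/2}$ | $O((n/m)^4\log n)$ | efficient estimators under (PC), up to the logarithm |

These results also apply to signals. By Section 3, the recovery guarantees for $\theta=1$ hold with polynomially many signals per view under (3.1). Conversely, signals are generated from the views with independent randomness, so the lower bound in Theorem 5.1(1) holds for any number of signals. Theorem 5.4 holds whenever the signals can be generated in polynomial time. Finally, suppose the filter is a polynomial of bounded degree. Conditioning a degree-$D$ polynomial of the signals on $Y$ gives a polynomial of degree $O(D)$ with no smaller squared correlation. The upper bound in (5.2) therefore applies as well.

## 6 Conclusions

We studied the value of node-based structure for learning a consensus graph from randomly perturbed views. Its statistical value is a factor of order $\rho^{-2}$ in the number of views. A nearly linear-time algorithm obtains all of this gain in one regime and part of it in a second, where a low-degree bound matches the constant. In a third regime, the planted clique conjecture makes voting essentially optimal.

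Three questions remain open. We do not have a reduction from a standard hardness assumption in regime (II). We treat only perturbed rows of density $1/2$. We also do not analyze the dependent errors that arise when each view has too few signals to be learned on its own.

# Appendix

## A Update Steps for the Algorithm

Fix one coloring, denoted by $\operatorname{col}$. Let $A$ be a set of node colors and $B$ a set of view colors. We compute two kinds of sums.

- $F_{ks}(A,B)$ is the sum of the monomials of all collections of steps descending from $(k,s)$ whose new nodes and views use each color of $A$ and $B$ exactly once. Here $|A|=|B|$, $\operatorname{col}s\notin A$ and $\operatorname{col}k\notin B$.
- $E_{st}(A,B)$ is the corresponding sum over trees rooted at $st$, where $B$ includes the color of the root view. Here $|B|=|A|+1$, and $s,t$ have distinct colors outside $A$.

Start with $F_{ks}(\emptyset,\emptyset)=1$. Separating the root entry gives

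$$E_{st}(A,B)=\sum_{k}Y_{k,st}\sum F_{ks}(A_1,B_1)F_{kt}(A_2,B_2),\tag{A.1}$$

where $A=A_1\sqcup A_2$ and $B=\{\operatorname{col}k\}\sqcup B_1\sqcup B_2$. Separating the branch that contains the least node color gives

$$F_{ks}(A,B)=\sum_tY_{k,st}\sum E_{st}(A_1,B_1)F_{kt}(A_2,B_2)F_{ks}(A_3,B_3),\tag{A.2}$$

where $A=\{\operatorname{col}t\}\sqcup A_1\sqcup A_2\sqcup A_3$, $\min A\notin A_3$ and $B=B_1\sqcup B_2\sqcup B_3$.

These recursions are evaluated in increasing order of $|A|+|B|$. The sum over colorful trees rooted at $ij$ is zero if $i,j$ have the same color. Otherwise it is $E_{ij}$ evaluated at all remaining colors. Over all colorings, the cost is $C^{\ell}Kn^2$ operations on integers with $O(\ell\log n)$ bits. The other lines of Algorithm 1 take $O(Kn^2)$ operations. Since we use $\ell=O_\varepsilon(\log\log n)$, this proves the stated running time.

## B Appendix Part for Theoretical Analysis

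### B.1 Moments of Trees

Put $w(\beta)=\theta^{|\beta|}\rho^{v(\beta)}$. Averaging (4.1) over $Z$, and then over $\xi$ and $u$, gives

$$\mathbb E[Y^\beta\mid G]=w(\beta)\,G^{\partial\beta}.\tag{B.1}$$

A tree with $\ell$ steps rooted at $ij$ has $2\ell+1$ entries, $3\ell+2$ sites and $\partial\beta=\{ij\}$. Its entries determine its steps up to order. Indeed, its pairs form a tree on its nodes, and its non-root pairs join its views into a tree. The new node and new view of a step are those farther from the root.

Each site carries an unordered set of steps, and each step carries three sites. The exponential generating function of the descendants of a site is therefore (4.4). By Lagrange inversion, the number of trees with a given root pair is

$$N_\ell=t_\ell\,(n-2)_\ell\,(K)_{\ell+1},\qquad t_\ell=[z^\ell]\tau(z)^2=\frac{2(3\ell+2)^{\ell-1}}{\ell!},$$

where $(\cdot)_\ell$ is a falling factorial. Note that $t_\ell^{1/\ell}\to3e$.

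Write $w_\ell=\theta^{2\ell+1}\rho^{3\ell+2}$ and $\mu_\ell=N_\ell w_\ell$. If $(\ell+2)^2=o(\min(n,K))$, then

$$s_\ell:=N_\ell w_\ell^2=(1+o(1))\,x\,t_\ell\lambda^\ell.\tag{B.2}$$

The coloring weights satisfy $\mathbb E\omega(\beta)=1$ and $\mathbb E\omega(\beta)^2\le2$. In particular, $\mathbb ET_{ij}=\mu_\ell G_{ij}$.

**Lemma B.1.** *Suppose $\lambda\ge\lambda_0>0$ and $\eta:=\max\{\rho,1/y,1/(K\rho^2)\}\le1$. Let $\bar\ell=2+\max(\ell,\ell')\le\min(n,K)/2$. There is $C=C(\lambda_0)$ such that the following hold with $\Lambda=(C\bar\ell)^{C\bar\ell}$.*

*(a) Summing over trees with a common root pair and with $\ell$ and $\ell'$ steps respectively,*

$$\sum_{\beta\ne\beta'}\mathbb E[Y^\beta Y^{\beta'}]\le\Lambda\mu_\ell\mu_{\ell'}(1+\eta/x).$$

*(b) For each $i$, $\operatorname{Var}\langle T_i,G_i\rangle\le\Lambda\eta\,(n\mu_\ell)^2$.*

*Proof.* By (B.1), we may take $G\equiv1$. Call a common site of $\beta$ and $\beta'$ *matched* if it has the same incident entries in both. Let $\sigma$ be the number of common sites plus the number of matched sites. Then

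$$\mathbb E[Y^\beta Y^{\beta'}]=w(\beta\triangle\beta')=w(\beta)w(\beta')\,\theta^{-2|\beta\cap\beta'|}\rho^{-\sigma}.\tag{B.3}$$

Fix $\beta'$ and the shape of $\beta$. Draw the node and view labels of $\beta$ uniformly without replacement, parents first. Each new node falls in $\beta'$ with conditional probability $O(\bar\ell/n)$, and each new view with conditional probability $O(\bar\ell/K)$.

Charge every site and entry to the step that creates it. A step is *free* if none of its new labels occurs in $\beta'$. It is *matched* if all the sites it creates are matched. For a step (4.3), the table bounds the probability of its label type multiplied by its share of $\theta^{-2|\beta\cap\beta'|}\rho^{-\sigma}$, omitting a factor $O(\bar\ell^2)$.

| Type of step | Possible common objects | Factor |
|---|---|---|
| free | none | $1$ |
| only $t$ occurs in $\beta'$ | $(k,t)$ and $(k,st)$ | $1/y$ |
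| only $k'$ occurs in $\beta'$ | $(k',s)$ | $1/(K\rho^2)$ |
| both occur, not matched | three sites, two entries | $\rho/\lambda$ |
| matched | three sites, two entries | $1/\lambda$ |

There are at most $5^{\ell+1}$ patterns of types, including the root. Each contributes at most the product of its factors. Every factor in the table is $O(1)$, and it is $O(\eta)$ unless the step is free or matched.

(a) The root step draws only a view. Its factor is $1$ if it is free, $1/x$ if it is matched, and at most $\rho/x$ otherwise. It remains to exclude patterns with a matched root in which all steps are free or matched.

A step attached to a matched site $(k,s)$ has $(k,st)\in\beta'$, so it is not free. By induction, all steps in such a pattern are matched, and $\beta\subseteq\beta'$. Now take a step of $\beta'$ attached to a site of $\beta$. Its first entry lies in $\beta$ because that site is matched. Its second entry lies in $\beta$ by parity. Induction gives $\beta'=\beta$, which is excluded from the sum.

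(b) Here the roots are $ij$ and $ij'$, and the root step of $\beta$ draws both $j$ and a view. If it is not free, its factor is $1/n$, $1/(K\rho^2)$ or $1/(nx)=\theta^2\rho^2/\lambda$. Each of these is $O(\eta)$.

If all steps are free, the trees share no view and only the node $i$. Their monomials are independent. Their coloring weights are also independent, because the color of $i$ does not affect the chance of being colorful. Such terms have zero covariance.

In the remaining case, the first non-free step is attached to a site $(k,s)$ created by a free step. Then $k$ or $s$ is absent from $\beta'$, so $(k,t)$ or $(k',s)$ is not common. The step is therefore not matched, and contributes $O(\eta)$. Each covariance is at most $2w(\beta\triangle\beta')$, and summing proves (b). $\square$

### B.2 Proof of Theorem 5.1

*Lower bounds.* Suppose two equally likely distributions have Bhattacharyya coefficient $A$. Every test based on $K$ independent samples then has error at least $A^{2K}/4$.

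An edge-wise estimator faces $A=\sqrt{1-\theta^2\rho^4}\ge1-\theta^2\rho^4$ on each pair. For a general estimator, reveal $u$. The posterior then factorizes, so the optimal decision on $ij$ uses only $(u_{ki},u_{kj},Y_{k,ij})_k$. For these observations,

$$A=1-\rho^2+\rho^2\sqrt{1-\theta^2}\ge1-\theta^2\rho^2.$$

Under the respective bounds on $K$, each pair is wrong with probability at least $n^{-2/3-o(1)}$. In both cases, the errors on $\lfloor n/2\rfloor$ disjoint pairs are independent. Exact recovery therefore fails whp.

*Upper bounds.* By Hoeffding's inequality, voting errs on a pair with probability at most $e^{-x/2}$. A union bound completes part 2.

For part 1, take a batch of $K_0=\lceil400\,\theta^{-2}\rho^{-2}\rceil$ views, and put $M(G,u)_{k,ij}=G_{ij}u_{ki}u_{kj}$. Minimize $\|Y-\theta M(G',u')\|^2$ over all graphs $G'$ and binary $u'$ with at most $2K_0n\rho$ ones, breaking ties uniformly. The truth is feasible whp. Since $a+b<1$, we have $K_0n\rho\log n=o(n^2)$, so there are at most $e^{n^2}$ candidates for large $n$.

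Given $u$, the entries of $Y$ are independent signs with mean $\theta M$. A candidate $M'$ does at least as well as $M$ with probability at most $\exp(-\theta^2\|M'-M\|^2/8)$. Hence $\|\widehat M-M\|^2\le16n^2/\theta^2$ whp.

A wrongly estimated pair contributes at least $\sum_ku_{ki}u_{kj}$ to this squared norm. That sum is below $200/\theta^2$ with probability at most $e^{-50}$. The expected fraction of wrong pairs is thus at most $0.16+e^{-50}+o(1)<1/4$.

The estimator is equivariant under sign changes of pairs and under permutations of nodes. Its error probability is therefore the same for every pair and every $G$, and is at most $1/4$. A majority over $\lceil24\log n\rceil$ independent batches reduces this to $n^{-3}$. $\square$

### B.3 Proof of Theorem 5.2

In case (I), take $K_1=K'=\lceil24K_{\rm stat}\rceil$ and $\ell=1$. In case (II), take

$$K_1=\lceil(1+\varepsilon/2)K_*\rceil,\qquad K'=\lfloor\varepsilon K_*/7\rfloor,\qquad \ell=\lceil C_\varepsilon\log\log n\rceil.$$

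In both cases, for large $n$, the batches fit within the $K$ views and

$$y\ge n^c,\qquad K'\ge24K_{\rm stat},\qquad \lambda':=nK'\theta^4\rho^6\ge c.\tag{B.4}$$

**Node scores.** Let $S$ be independent of view $k$, and put $\gamma_i(S)=\theta\rho\langle S_i,G_i\rangle/\|S_i\|$. Given $u_{ki}$, the signs $(Y_{k,ij})_{j\ne i}$ are independent with means $u_{ki}\theta\rho\,G_{ij}$. Hoeffding's inequality gives

$$\mathbb P\big(|z_{ki}(S)-u_{ki}\gamma_i(S)|>\zeta\big)\le2(nK)^{-2}.\tag{B.5}$$

Thus, whp, thresholding at $\zeta$ recovers $u_{ki}$ in all such views and all rows with $\gamma_i(S)>2\zeta$.

**Line 1.** In this paragraph, $x,\lambda,\eta$ are computed with $K_1$ views. Lemma B.1(a) gives $\mathbb ET_{ij}^2\le2N_\ell+2\Lambda\mu_\ell^2(1+\eta/x)$. Together with (B.2), this yields

$$\frac{y\mu_\ell^2}{\mathbb ET_{ij}^2}\ge c\min\Big\{t_\ell\lambda^{\ell+1},\ \frac{\lambda}{\Lambda(x+\eta)}\Big\}\ge c\log^2n.\tag{B.6}$$

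We check the last inequality in each case.

- In case (I), $\Lambda=O(1)$, $\lambda\ge c\log n$ and $x+\eta=O(1/\log n)$.
- In case (II), $\Lambda=n^{o(1)}$, $x+\eta\le n^{-c}$ and $3e\lambda\to1+\varepsilon/2$. A large enough $C_\varepsilon$ gives $t_\ell\lambda^{\ell+1}\ge\log^2n$.

In both cases, $\Lambda\eta\to0$. For each $i$, Lemma B.1(b) and Chebyshev's inequality give $\langle T_i,G_i\rangle\ge n\mu_\ell/2$ whp. Markov's inequality gives $\|T_i\|^2\le n\sqrt{\log n}\;\mathbb ET_{ij}^2$ whp. On these events, (B.6) implies $\gamma_i(T)\ge c\log^{3/4}n>4\zeta$. The expected fraction of rows failing this inequality is $o(1)$, so at least $n/2$ rows satisfy it whp.

**Line 2.** Every node is unperturbed in some view of $\mathcal B_2$ whp. By (B.5), whp,

$$\{j:\gamma_j(T)>4\zeta\}\subseteq J\subseteq\{j:\gamma_j(T)>2\zeta\}.$$

Condition on $T$ and $J$ satisfying these inclusions, with $|J|\ge n/2$.

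**Line 3.** By (B.5), whp $T'_{ij}=\sum_{k\in\mathcal B_3}u_{kj}Y_{k,ij}$ for all $j\in J\setminus\{i\}$. We analyze these ideal sums. Chernoff bounds and (B.4) show that, whp, the following hold in $\mathcal B_3$:

- Every node is unperturbed in between $K'\rho/2$ and $2K'\rho$ views.
- Every pair has both nodes unperturbed in between $K'\rho^2/2$ and $2K'\rho^2$ views.
- Every view has at least $n\rho/4+1$ unperturbed nodes in $J$.

Given such a $u$, Hoeffding's inequality shows that, whp and simultaneously for all $i,j$,

$$\langle T'_i,G_i\rangle\ge\frac{\theta K'n\rho^2}8-\zeta\sqrt{2K'n\rho},\qquad |T'_{ij}|\le2\theta K'\rho^2+\zeta\sqrt{2K'\rho}.$$

The subtracted term is negligible, because $\theta^2K'n\rho^3\ge\lambda'/\rho^3$. Hence every $\gamma_i(T')$ is positive, and

$$\gamma_i(T')^2\ge c\min\Big\{y,\ \frac{\lambda'}{\rho\log n}\Big\}\gg\zeta^2.$$

**Lines 4 and 5.** By (B.5), all $u_{ki}$ with $k\in\mathcal B_4$ are recovered whp. Each pair then has, whp, at least $K'\rho^2/2$ votes from views in which both its nodes are unperturbed. Given $u$, these votes are independent with mean $\theta G_{ij}$. Their majority is wrong with probability at most $\exp(-K'\theta^2\rho^2/4)\le n^{-6}$. Thus $\widehat G=G$ whp.

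Finally, apply (B.5) to the deterministic matrix $S=G$, for which $\gamma_i(G)^2\sim y\gg\zeta^2$. On the event $\widehat G=G$, these are the scores in line 5, so $\widehat u=u$ whp. $\square$

### B.4 Proof of Theorem 5.3

Link two entries when they share a site, and let $C_1,\dots,C_t$ be the resulting components of $\beta$. Define $\kappa(\beta)$ as the joint cumulant of $G_{12},G^{\partial C_1},\dots,G^{\partial C_t}$. Put $r=\rho^2/(1-\rho)$.

**Lemma B.2.** $\displaystyle \mathrm{Corr}_D^2\le\sum_{|\beta|\le D}\kappa(\beta)^2\,\theta^{2|\beta|}\,r^{v(\beta)}.$

*Proof.* The functions

$$\psi_\beta=Z^\beta\prod_{(k,i)\in V(\beta)}\frac{1-u_{ki}}{1-\rho}$$

are orthogonal, with $\mathbb E\psi_\beta^2=(1-\rho)^{-v(\beta)}$. Where $\psi_\beta\ne0$, every entry touching $V(\beta)$ has $Y=Z$. Thus $\mathbb E[\psi_\beta Y^\alpha]=0$ unless $\beta$ is a union of components of $\alpha$. In that case it equals $w(\alpha\setminus\beta)\,\mathbb EG^{\partial(\alpha\setminus\beta)}$.

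Set $\Psi=\sum_{|\beta|\le D}\kappa(\beta)w(\beta)\psi_\beta$. For $|\alpha|\le D$, summing over unions $\beta$ of components of $\alpha$ gives

$$\mathbb E[\Psi Y^\alpha]=w(\alpha)\sum_\beta\kappa(\beta)\,\mathbb EG^{\partial(\alpha\setminus\beta)}=w(\alpha)\,\mathbb E[G_{12}G^{\partial\alpha}]=\mathbb E[G_{12}Y^\alpha].$$

The middle equality is the moment–cumulant formula, grouped by the block containing $G_{12}$. Therefore $\mathbb E[fG_{12}]=\mathbb E[f\Psi]$ whenever $\deg f\le D$. The Cauchy–Schwarz inequality finishes the proof. $\square$

We bound this sum in four steps, and then prove the matching lower bound. Recall that a cumulant is a sum over partitions $\Pi$ of its variables. Each term is $(-1)^{|\Pi|-1}(|\Pi|-1)!$ times the product of the block moments. Consequently, $\kappa(\beta)\ne0$ forces $\partial\beta=\{12\}$. A cumulant also vanishes if its variables split into two nonempty independent families.

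**Step 1: Exploration.** Fix $\beta$ with $|\beta|\le D$ and $\kappa(\beta)\ne0$. We record some of its entries, starting with the least entry on the pair $12$. Let $R$ be the set of sites of the recorded entries. A node or view is *old* if it occurs in $R$, and *new* otherwise. There are three moves.

- *Regular.* Record $(k,st),(k',st)\in\beta$, where $(k,s)\in R$ and both $t$ and $k'$ are new.
- *Irregular, first kind.* Do the same with $t$ new and $k'\ne k$ old.
- *Irregular, second kind.* Record an entry of $\beta$ with two old nodes and at least one site outside $R$.

Always take the least available move in a fixed order that lists regular moves first. The resulting sequence is the *history* of $\beta$. Let it have $\ell$ regular moves and $q\le D$ irregular moves, and let $\beta_0$ be the recorded set.

We claim that $R=V(\beta)$ at termination. Let $\beta_1$ consist of the entries of $\beta$ with both sites in $R$. Any other entry has a new node, since no move of the second kind is available. Its pair is thus neither $12$ nor a pair of $\beta_1$. By parity, that pair occurs in a second entry. If the first entry had a site in $R$, a regular move or a move of the first kind would be available.

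So $\beta\setminus\beta_1$ shares neither sites nor pairs with $\beta_1$. If it were nonempty, the cumulant would vanish by independence. This proves the claim.

**Step 2: Unrecorded entries.** Order the views by first appearance. For each view $k$ after the first, let $O_k$ be the set of its nodes that also belong to an earlier view, with respect to the final $R$. The entry that introduces $k$ has both nodes in $O_k$. Put

$$g=\sum_k(|O_k|-2)=|R|-\#\text{nodes}-2(\#\text{views}-1).$$

The right side starts at zero. Regular moves leave it unchanged, and each irregular move increases it by at most two. Hence $g\le2q$.

Call a possible entry $(k,st)$ *late* if $s,t\in O_k$. Among the views containing a given pair of nodes, all but the earliest give late entries. Since $\partial\beta=\{12\}$, the history and the late entries of $\beta$ determine $\beta$. The number of possible unrecorded late entries is at most

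$$\sum_k\Big(\binom{|O_k|}2-1\Big)\le\frac{g(g+3)}2\le5q^2.$$

Sum over all $\beta$ with the given history. Using $s!\le D^s$ for $s\le D$, we obtain

$$\sum_\beta\theta^{2(|\beta|-|\beta_0|)}\le\sum_{s\le D}\frac{(5q^2\theta^2)^s}{s!}\le\sum_{s\ge0}\frac{(5q^2\theta^2D)^s}{(s!)^2}\le e^{5q\theta\sqrt D}.\tag{B.7}$$

**Step 3: Cumulants.** Each move starts at most one component, and $V(\beta_0)=V(\beta)$. So $\beta$ has at most $1+\ell+q$ components.

The $\ell$ pairs used by regular moves form a forest on the nodes. The number of late entries on these pairs is therefore at most

$$\sum_k(|O_k|-1)=g+\#\text{views}-1\le\ell+3q.$$

Each of these pairs carries at least one late entry. One that occurs more than twice in $\beta$ occurs at least four times, and carries at least three late entries. Hence at least $\ell-2q$ of these pairs occur exactly twice.

A pair occurring exactly twice ties two components together: they must lie in the same block of any partition with a nonzero term. These ties contain no cycle, because each joins a newly introduced view to an earlier one. After tied components are merged, at most $3q+2$ classes remain, counting $G_{12}$ as its own class. It follows that $|\kappa(\beta)|\le(3q+2)^{3q+2}$.

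If $q=0$, there are two classes, and $\mathbb EG_{12}=0$ gives $\kappa(\beta)=1$. In all cases,

$$\kappa(\beta)^2\le(5D)^{10q}.\tag{B.8}$$

**Step 4: Summing over histories.** Give a history the weight $\theta^{2|\beta_0|}r^{|R|}$. The initial entry has total weight $K\theta^2r^2\sim x$. A regular move at a given site has total weight at most

$$\tilde\lambda=nK\theta^4r^3=\lambda(1-\rho)^{-3}<1/(3e)$$

for large $n$.

If no regular move is available at a site of $R$, none becomes available there later. Each maximal run of regular moves therefore descends from the sites created immediately before that run. The set of moves in a run determines their order, by the rule in Step 1. The first run thus has total weight at most $\tau(\tilde\lambda)^2$. Each later run has total weight at most $\tau(\tilde\lambda)^3\le e$.

There are at most $2D$ old sites, $2D$ old nodes and $D$ old views. Moves of the first kind have total weight at most $2D^2n\theta^4r^2$. Moves of the second kind have total weight at most $4D^2\theta^2r+2D^2K\theta^2r^2$, according to whether they add one site or two.

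Combining these bounds with (B.7), (B.8) and Lemma B.2 gives

$$\mathrm{Corr}_D^2\le(1+o(1))\,x\,\tau(\tilde\lambda)^2\sum_{q\ge0}\Delta^q,\qquad \Delta=CD^{12}e^{5\theta\sqrt D}\big(n\theta^4\rho^4+\rho^2+x\big).$$

By hypothesis, the last factor is $O(n^{-c'})$ for some $c'>0$, and $e^{5\theta\sqrt D}=n^{o(1)}$. Taking $\delta=c'/13$ gives $\Delta\to0$. Since $\tau(\tilde\lambda)\sim\tau(\lambda)$, this proves the upper bound in (5.2).

**Step 5: Attaining the bound.** By passing to subsequences, assume that $\lambda$ converges. If its limit is zero, use $f=\sum_kY_{k,12}$, whose squared correlation is at least $x/(1+x)$.

Otherwise, $y=\lambda/x\to\infty$ and $K\rho^2=\lambda/(n\theta^4\rho^4)\to\infty$, so $\eta\to0$. Fix $\ell_0$, and let $f=\sum_\beta w(\beta)Y^\beta$ over trees rooted at $12$ with at most $\ell_0$ steps. By (B.1) and Lemma B.1(a),

$$\mathbb E[fG_{12}]=\sum_{\ell\le\ell_0}s_\ell,\qquad \mathbb Ef^2=\sum_{\ell\le\ell_0}s_\ell+O(x^2+x\eta).$$

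Since $D\to\infty$, (B.2) gives $\mathrm{Corr}_D^2\ge(1-o(1))\,x\sum_{\ell\le\ell_0}t_\ell\lambda^\ell$. Letting $\ell_0\to\infty$ completes the proof. $\square$

### B.5 Proof of Theorem 5.4

We use hypercontractivity in the following form. A polynomial $g$ of degree $s$ in independent uniform signs satisfies $\|g\|_q\le(q-1)^{s/2}\|g\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21).

Let $Q$ be the uniform law on graphs. Let $P_\rho$ be the law of one view with $G\equiv1$ and $\theta=1$, which is a planted clique of binomial size. For a set $H$ of pairs, let $v(H)$ be the number of nodes it touches. For a constant $D$, define

$$\Phi_D(W)=\sum_{v(H)\le D}\rho^{v(H)}W^H.$$

Throughout this subsection, $c=(a-1/2)/2\in(0,1/4)$, so that $n\rho^2=n^{-4c}$.

**Lemma B.3.** *Assume (PC). For every $C>0$ there is $D\ge2$ with the following property. If $f$ is the acceptance probability of any polynomial-size randomized circuit family, then for all large $n$,*

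$$|\mathbb E_{P_\rho}f-\mathbb E_Q[\Phi_Df]|\le n^{-C}.$$

*Proof.* Randomly relabeling the input changes neither expectation, so we may assume that $f$ is permutation invariant. Put $\nu=n^{-c}$ and $\rho'=\rho/\nu=n^{-1/2-c}$. Choose $D\ge2$ with $cD>2C$.

Let $\mathcal Nf(W)$ be the mean of $f$ after the following operation on $W$. Select a set $R$ containing each node independently with probability $\nu$, and redraw all pairs not inside $R$. This operation maps $P_{\rho'}$ to $P_\rho$, and $\mathcal NW^H=\nu^{v(H)}W^H$. With $\hat f$ denoting Fourier coefficients under $Q$, set

$$g=\mathcal Nf-\sum_{v(H)\le D}\nu^{v(H)}\hat f(H)W^H.$$

Then $\mathbb E_Qg^2\le\nu^{2D}$, and $\mathbb E_{P_{\rho'}}g=\mathbb E_{P_\rho}f-\mathbb E_Q[\Phi_Df]$.

Suppose this last quantity exceeds $n^{-C}$ in absolute value for infinitely many $n$. The function $g$ is polynomially bounded, and the clique size exceeds $2n\rho'$ with probability at most $e^{-n\rho'/3}$. So some size $m_n\le2n\rho'$ satisfies $|\mathbb E[g\mid U]|\ge n^{-C}/2$ for every planted set $U$ of that size.

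Fix such a $U$, and expand $g$ in the uniform signs on pairs not inside $U$. We have $\mathcal Nf=\mathbb E_RF_R$, where $|F_R|\le1$ and $F_R$ depends only on pairs inside $R$. The coefficient $\hat F_R(H)$ vanishes unless $R$ contains all nodes of $H$. By Cauchy–Schwarz,

$$\big(\mathbb E_R\hat F_R(H)\big)^2\le\nu^{v(H)}\,\mathbb E_R\hat F_R(H)^2.$$

The subtracted polynomial contains only sets with $v(H)\le D$. Parseval's identity therefore gives $g=g_0+g_1$, where

$$\deg g_0\le D^2,\qquad \|g_0\|_2\ge|\mathbb E[g\mid U]|\ge n^{-C}/2,\qquad \|g_1\|_2^2\le\nu^D=o(n^{-2C}).$$

By hypercontractivity and the Paley–Zygmund inequality, $|g_0|\ge n^{-C}/4$ with probability at least $9^{-D^2}/2$. Thus $|g|\ge n^{-C}/5$ with probability bounded away from zero under the planted $m_n$-clique. Under $Q$, we have $|g|\le n^{-C}/10$ whp.

A polynomial-size circuit can compute $g$ within $n^{-C}/30$ whp. It estimates $\mathcal Nf$ by sampling, and the polynomially many Fourier coefficients are hard-wired to sufficient precision. Thresholding the absolute value at $0.15\,n^{-C}$ gives a constant advantage for infinitely many $n$. This contradicts (PC). $\square$

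Now fix a pair $ij$ and $C>0$. Choose $C'$ with $2Kn^{-C'}\le n^{-C}$, and take $D$ from Lemma B.3 for $C'$. Write $\Phi_D=A+W_{ij}B$, where $A$ and $B$ do not involve $W_{ij}$. Counting sets $H$ by their number of nodes gives, under $Q$,

$$\|A-1\|_2^2=O(n^{-4c}),\qquad \|B/\rho^2-1\|_2^2=O(n^{-4c}).$$

Let $\mathcal E$ be the event that both $|A-1|$ and $|B/\rho^2-1|$ are at most $n^{-c}/4$. It does not depend on $W_{ij}$. Hypercontractivity with arbitrarily large fixed $q$ shows that $Q(\mathcal E^c)$ decays faster than every power of $n$.

Let $\widetilde P$ have density proportional to $\Phi_D\mathbf 1_{\mathcal E}$ with respect to $Q$. This density is nonnegative for large $n$. Since $\Phi_D$ is polynomially bounded and has mean one, the density is superpolynomially close to $\Phi_D$ in $L^1(Q)$. By Lemma B.3, polynomial-size circuits distinguish $P_\rho$ from $\widetilde P$ with advantage at most $2n^{-C'}$. Moreover, under $\widetilde P$, the conditional mean of $W_{ij}$ given all other pairs is

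$$B/A\in\big[0,(1+n^{-c})\rho^2\big].\tag{B.9}$$

The views in (4.1) can be generated by drawing independent $W_k\sim P_\rho$, multiplying entrywise by $G$, and applying the edge noise. Replace the laws of $W_1,\dots,W_K$ by $\widetilde P$, one at a time. At each replacement, all other random variables can be hard-wired into the distinguishing circuit. Choosing the worst pair, replacement and hard-wired values for each $n$ gives a single circuit family, so the bound is uniform in these choices. The error probability of $\widehat G_{ij}$ changes in total by at most $2Kn^{-C'}\le n^{-C}$.

In the modified model, reveal $G$, the $W_k$ and the edge noise on all pairs other than $ij$. This information is independent of $G_{ij}$. Conditionally on it, (B.9) shows that the $Y_{k,ij}$ are independent signs given $G_{ij}$, with means $G_{ij}t_k$. The $t_k$ are known and lie in $[0,t]$, where $t=(1+n^{-c})\theta\rho^2$.

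Such signs can be simulated by adding noise to $K$ independent signs of mean $G_{ij}t$. For those signs, majority voting is Bayes optimal. Every estimator therefore has error at least $p(K,t)$ in the modified model. The given estimator has error at least $p(K,t)-n^{-C}$ in the original model. $\square$
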